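\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{assA}{Assumption (A$_0$)}
\newtheorem*{assV}{Assumption (V)}
\newtheorem*{assC}{Assumption (C)}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Fl}{\mathfrak{F}}
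\DeclareMathOperator{\Capa}{Cap}

\begin{document}

\begin{center}
{\Large\bf Mean Field Games with Reflected Dynamics:\\[3pt] The Sharp Time Regularity of the Boundary Cost}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Laayoun, Jarni and Missaoui proved that mean field games reflected on the half-line have relaxed equilibria. Their coefficients are only measurable in time, except for the cost of reflection, which is continuous. We determine how far this continuity can be relaxed when their other assumptions are kept. A bounded function of time can be added, with either sign, to the boundary cost of every such game without destroying existence if and only if it is quasi-continuous for the Riesz capacity with kernel $|t-s|^{-1/2}$. The critical $L^2$-Sobolev exponent is therefore $1/4$. Discontinuities on a set of zero capacity are harmless, while every Borel set of positive capacity contains the discontinuities of a game that has best responses but no $\varepsilon$-equilibrium for small $\varepsilon$. Under uniform ellipticity, discontinuities on a set of Hausdorff dimension at most $1/2$ are harmless, and no larger number works for all ellipticity constants. The counterexamples use control of the volatility.
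\end{abstract}

\section{Introduction}

Mean field games (MFGs) go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. They replace a large symmetric game by the problem of one player who optimizes against a given flow of population laws. In equilibrium, the optimally controlled state must reproduce that flow.

This paper concerns games whose state is reflected at the origin. Given a flow $(\mu_t)_{t\in[0,T]}$ of laws on $\R_+$, the player chooses a control $u$ to minimize
\begin{equation}\label{eq:cost}
\E\left[\int_0^T f(t,X_t,\mu_t,u_t)\dd t+\int_0^T h(t,X_t,\mu_t)\dd K_t+g(X_T,\mu_T)\right],
\end{equation}
where $K$ is continuous and non-decreasing, $K_0=0$, and
\begin{equation}\label{eq:state}
\begin{cases}
\mathrm{d}X_t=b(t,X_t,\mu_t,u_t)\dd t+\sigma(t,X_t,\mu_t,u_t)\dd B_t+\mathrm{d}K_t,\qquad X_0\sim\lambda,\\[3pt]
X_t\ge0,\qquad \int_0^T X_t\dd K_t=0 .
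\end{cases}
\end{equation}
The equilibrium condition is $\mu_t=\mathrm{Law}(X_t)$ for all $t$.

Without reflection, Lacker \cite{Lacker} obtained equilibria by means of relaxed controls and martingale problems. His method allows controlled and degenerate volatility, and it requires only measurability in time.

With reflection, Bayraktar, Budhiraja and Cohen \cite{BBC} treated a queueing model with uncontrolled volatility. Laayoun, Jarni and Missaoui \cite{LJM} carried Lacker's method over to \eqref{eq:cost}--\eqref{eq:state}. They keep $b,\sigma,f$ measurable in $t$, but they require $h$ to be continuous in $t$. The multidimensional extension \cite{LM} makes the same distinction, and Bo, Wang and Yu \cite{BWY} assume a uniformly continuous reflection cost. Liang, Yu and Zhang \cite{LYZ} give a linear programming formulation that is valid for measurable data, and they prove existence under continuity assumptions. We know of no earlier result that says whether the continuity of $h$ is needed, or what should replace it.

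We show that continuity can be weakened considerably, though not to measurability. The right condition is quasi-continuity for the Riesz capacity of order $1/2$ on the time axis. Under the other assumptions of \cite{LJM}, it implies existence (Theorem~\ref{thm:exist}). Conversely, \emph{every} bounded Borel function that is not quasi-continuous produces a game without equilibrium when it is added, with a suitable sign, to a suitable continuous boundary cost (Theorem~\ref{thm:sharp}). Theorem~\ref{thm:approx} shows that approximate equilibria can fail as well. Theorems~\ref{thm:exist} and~\ref{thm:elliptic} show that, over the class of uniformly elliptic games, the critical dimension of the set of discontinuity times is still $1/2$.

The proofs rest on the measure $\nu(\mathrm{d}t)=\E[\mathrm{d}K_t]$, which we call the flux. For a driftless player who starts at $0$ and chooses her volatility in $[0,1]$, we prove that the attainable fluxes are exactly the measures with
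\begin{equation}\label{eq:intro}
\int_{s<t}\frac{\nu(\mathrm{d}s)}{\sqrt{t-s}}\le\sqrt{\frac{\pi}{2}}\qquad\text{for all }t .
\end{equation}
Informally, \eqref{eq:intro} says that at most one excursion straddles a given time. Such a player can place all her reflection in any prescribed Borel set of times of positive capacity.

Several tools come from elsewhere. The link between quasi-continuity and weak continuity of integrals is due to Fuglede \cite{Fuglede}, and quasi-continuity on path space is a standard notion under volatility uncertainty \cite{DHP}. Our perturbation argument is a variant of the Br{\o}ndsted--Rockafellar theorem \cite{BR}. The gain from ellipticity in Lemma~\ref{lem:potential} is of the same nature as the anomalous exponents for controlled martingales in \cite{AZ}. The elliptic counterexample is modelled on the extension of Beurling and Ahlfors \cite{BA}, which Caffarelli, Fabes and Kenig \cite{CFK} used to build singular elliptic measures. Singular parabolic measures and transition laws were constructed by Fabes and Kenig \cite{FK}.

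Section~\ref{sec:main} gives the framework, the assumptions and the four theorems, and derives a corollary. Sections~\ref{sec:exist}--\ref{sec:elliptic} prove the theorems in order. The Appendix collects facts about capacity and the superposition principle.

\section{Assumptions and the main results}\label{sec:main}

Fix $T>0$. Let $\cC^+$ be the space of continuous paths from $[0,T]$ to $\R_+$, with $\|x\|_t=\sup_{s\le t}|x_s|$, and let $\mathcal A^+$ consist of the non-decreasing paths that start at $0$. Spaces $\cP_2(\cdot)$ of laws with finite second moment carry the Wasserstein distance $W_2$. For $m\in\cP_2(\R_+)$ we put
\[
\langle m\rangle=\int x\,m(\mathrm{d}x),\qquad |m|=\Big(\int x^2\,m(\mathrm{d}x)\Big)^{1/2}.
\]
The marginals $\mu_t$ of a law $\mu\in\cP_2(\cC^+)$ form a $W_2$-continuous flow. For a measure $\nu$ on $[0,T]$ we write $\nu(\zeta)=\int\zeta\dd\nu$, and weak convergence means convergence against $C[0,T]$. Hausdorff dimension is denoted by $\dim$.

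\subsection{Control rules and relaxed MFGs}

Let $U$ be the control set, and let $\mathcal U$ be the space of measures $q_t(\mathrm{d}u)\dd t$ on $[0,T]\times U$ with $q_t\in\cP(U)$. We work on $\Omega=\cC^+\times\mathcal U\times\mathcal A^+$, with coordinates $(X,Q,K)$ and their filtration. Given $\mu\in\cP_2(\cC^+)$, set
\[
\bar b_t=\int_U b(t,X_t,\mu_t,u)\,Q_t(\mathrm{d}u),\qquad a_t=\int_U\sigma^2(t,X_t,\mu_t,u)\,Q_t(\mathrm{d}u).
\]

\begin{definition}
A law $P$ on $\Omega$ is a control rule for $\mu$, written $P\in\cR(\mu)$, if under $P$ we have $X_0\sim\lambda$, $\int_0^TX_t\dd K_t=0$, and
\[
X_t=X_0+\int_0^t\bar b_s\dd s+M_t+K_t,
\]
where $M$ is a continuous local martingale with quadratic variation $\int_0^\cdot a_s\dd s$. The flux of $P$ is the measure $\nu_P(A)=\E^P\int_0^T\one_A(t)\dd K_t$.
\end{definition}

By It\^o's formula, this is the martingale problem of \cite{LJM}. Every weak solution of \eqref{eq:state} induces a control rule. Under the assumptions below, $M$ is square integrable and $\nu_P$ is finite. It has no atoms, because $K$ is continuous. Since $\mathrm{d}K$ is carried by $\{X=0\}$, the cost is
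\[
J(\mu,P)=J^{\circ}(\mu,P)+\int_0^Th(t,0,\mu_t)\,\nu_P(\mathrm{d}t),
\]
where
\[
J^{\circ}(\mu,P)=\E^P\Big[\int_0^T\!\!\int_Uf(t,X_t,\mu_t,u)\,Q_t(\mathrm{d}u)\dd t+g(X_T,\mu_T)\Big].
\]

\begin{definition}
Let $\varepsilon\ge0$. A law $P$ with $\mu:=P\circ X^{-1}\in\cP_2(\cC^+)$ is an $\varepsilon$-solution if $P\in\cR(\mu)$ and $J(\mu,P)\le\inf_{\cR(\mu)}J(\mu,\cdot)+\varepsilon$. A $0$-solution is called a relaxed MFG solution.
\end{definition}

Strict and Markovian solutions are particular relaxed solutions, so our non-existence results exclude them too.

\subsection{Capacity}

For compact $E\subset\R$, let
\[
\Capa(E)=\Big(\inf_{\nu\in\cP(E)}\iint|t-s|^{-1/2}\,\nu(\mathrm{d}s)\,\nu(\mathrm{d}t)\Big)^{-1}.
\]
The capacity of an open set is the supremum over its compact subsets. The capacity of an arbitrary set is the infimum over its open neighbourhoods. A Borel set has zero capacity if its dimension is below $1/2$, and positive capacity if its dimension is above $1/2$. For a finite measure $\nu\ge0$ on $[0,T]$ we use the one-sided potential
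\[
G\nu(t)=\int_{s<t}(t-s)^{-1/2}\,\nu(\mathrm{d}s),\qquad t\in\R .
\]

\begin{definition}
A function $\eta$ on $[0,T]$ is quasi-continuous if, for every $\varepsilon>0$, there is an open set $O$ with $\Capa(O)<\varepsilon$ such that the restriction of $\eta$ to $[0,T]\setminus O$ is continuous.
\end{definition}

Capacity is countably subadditive, so the bounded quasi-continuous functions form an algebra that is closed under uniform limits. It contains every bounded function whose discontinuities form a set of zero capacity, for example every function of bounded variation. We write
\[
D_h=\{t\in[0,T]:\ h(\cdot,0,m)\text{ is discontinuous at $t$ for some }m\in\cP_2(\R_+)\}.
\]

\subsection{Assumptions and statements}

\begin{assA}
The set $U$ is a compact subset of a Euclidean space, and $\lambda$ has a finite moment of some order $q>2$. The functions $b,\sigma,f,g,h$ are Borel in $t$ and continuous in $(x,m,u)$. Moreover:
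\begin{enumerate}
\item[(1)] $b$ and $\sigma$ are Lipschitz in $(x,m)$, uniformly in $(t,u)$;
\item[(2)] $\sigma^2,f,g,h$ are Lipschitz in $m$ on bounded subsets of $\cP_2(\R_+)$, uniformly in $(t,x,u)$;
\item[(3)] $|b|+|\sigma|+|h|\le C_0(1+|x|+|m|)$ and $|f|+|g|\le C_0(1+x^2+|m|^2)$ for some $C_0>0$.
\end{enumerate}
\end{assA}

Assumption (A) of \cite{LJM} is (A$_0$) together with the continuity of $h$ in $t$. The next two conditions are also taken from \cite{LJM}.

\begin{assV}
For some $\beta>0$ we have $\sigma^2\ge\beta$ everywhere.
\end{assV}

\begin{assC}
Each set $\{(b,\sigma^2,f+z)(t,x,m,u):u\in U,\ z\ge0\}$ is convex.
\end{assC}

Our first theorem extends \cite[Theorem 2.1]{LJM}.

\begin{theorem}\label{thm:exist}
Assume \textup{(A$_0$)}. A relaxed MFG solution exists in each of the following cases.
\begin{enumerate}
\item[(i)] The function $h(\cdot,0,m)$ is quasi-continuous for every $m$. This holds in particular if $\Capa(D_h)=0$.
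\item[(ii)] Assumption \textup{(V)} holds and $\dim D_h\le1/2$.
\end{enumerate}
\end{theorem}

The other three theorems show that these conditions cannot be improved. Two of them use the \emph{volatility model}
\begin{equation}\label{eq:model}
b=f=g=0,\qquad \sigma(t,x,m,u)=u,\qquad U=[u_0,u_1]\subset\R_+ .
\end{equation}
Suppose that $\lambda$ has all moments and that $h(t,x,m)=\zeta(t)+(T-t)\langle m\rangle$ with $\zeta$ bounded and Borel. Then this model satisfies (A$_0$) and (C), and it satisfies (V) if $u_0>0$.

\begin{theorem}\label{thm:sharp}
Let $\eta$ be a bounded Borel function on $[0,T]$ that is not quasi-continuous. There are $\iota\in\{-1,1\}$ and $\varphi\in C[0,T]$ such that the model \eqref{eq:model} with $U=[0,1]$, $\lambda=\delta_0$ and
\[
h(t,x,m)=\iota\,\eta(t)+\varphi(t)+(T-t)\langle m\rangle
\]
has no relaxed MFG solution.
\end{theorem}

\begin{theorem}\label{thm:approx}
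Let $D\subset[0,T]$ be a Borel set with $\Capa(D)>0$. There is a game with bounded coefficients, satisfying \textup{(A$_0$)} and \textup{(C)}, with the following properties.
\begin{enumerate}
\item[(i)] The cost $h$ depends only on $t$, it is lower semicontinuous, and $D_h\subset D$.
\item[(ii)] For every $\mu$, the functional $J(\mu,\cdot)$ attains its minimum on $\cR(\mu)$.
\item[(iii)] For some $\varepsilon>0$ there is no $\varepsilon$-solution.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:elliptic}
Let $d>1/2$. There are numbers $0<u_0<u_1$, a law $\lambda$ with all moments, a compact set $D\subset[0,T]$ with $\dim D\le d$, and $\varphi\in C[0,T]$, such that the model \eqref{eq:model} with
\[
h(t,x,m)=\one_D(t)+\varphi(t)+(T-t)\langle m\rangle
\]
has no relaxed MFG solution. This game satisfies \textup{(A$_0$)}, \textup{(V)} and \textup{(C)}.
\end{theorem}

Call a bounded Borel function $\eta$ on $[0,T]$ \emph{admissible} if, for all data satisfying Assumption (A) of \cite{LJM} and all $c\in\R$, the game with boundary cost $h+c\eta$ has a relaxed MFG solution.

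\begin{corollary}\label{cor}
\begin{enumerate}
\item[(i)] A bounded Borel function is admissible if and only if it is quasi-continuous.
\item[(ii)] Every bounded function in $H^{1/4}(0,T)$ agrees almost everywhere with an admissible function.
\item[(iii)] There is an open set $O$ such that $\one_O\in H^s(0,T)$ for all $s<1/4$, but no admissible function agrees with $\one_O$ almost everywhere.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) combines Theorems~\ref{thm:exist}(i) and~\ref{thm:sharp}. Part (ii) follows from Theorem~\ref{thm:facts}(c), after extending the function to $\R$ and truncating its quasi-continuous representative.

For (iii), let
\[
O_n=\bigcup_{j=0}^{2^n-1}\big(jT2^{-n},\ jT2^{-n}+T4^{-n}\big),\qquad O=\bigcup_{n\ge2}O_n .
\]
The Lebesgue measure of $O$ is at most $T/2$. For $0<s<1/2$, the squared Gagliardo seminorm of an indicator is subadditive in the set, and it equals $c_sr^{1-2s}$ for an interval of length $r$. For $\one_O$ it is therefore at most $c_s\sum_n2^n(T4^{-n})^{1-2s}$, which is finite when $s<1/4$.

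The measures $\nu_n=2^n\one_{O_n}\dd t$ converge weakly to Lebesgue measure on $[0,T]$. In $G\nu_n(t)$, the last two intervals that begin before $t$ contribute at most $2\sqrt T$ each. The others contribute at most $\sum_{j=1}^{2^n}T2^{-n}(jT2^{-n})^{-1/2}\le2\sqrt T$ in total. Thus $G\nu_n\le6\sqrt T$. If a bounded Borel function $\eta$ equals $\one_O$ almost everywhere, then $\nu_n(\eta)=T$ for all $n\ge2$, while $\int_0^T\eta\dd t\le T/2$. By Lemma~\ref{lem:cap}, $\eta$ is not quasi-continuous.
\end{proof}

\begin{remark}
There are compact sets of dimension $1/2$ and positive capacity (Lemma~\ref{lem:subset}). By Theorem~\ref{thm:approx}, Assumption \textup{(V)} therefore cannot be removed from Theorem~\ref{thm:exist}(ii). In Theorem~\ref{thm:elliptic} the ratio $u_1/u_0$ depends on $d$. We do not determine the critical dimension for a fixed ratio.
\end{remark}

\section{Proof of Theorem \ref{thm:exist}}\label{sec:exist}

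We follow the fixed-point scheme of \cite{Lacker,LJM}. The part that does not involve $h$ is already known: the next statement is \cite[Lemmas 3.1--3.3]{LJM}, applied with $h=0$.

\begin{proposition}\label{prop:known}
Under \textup{(A$_0$)}, the correspondence $\cR:\cP_2(\cC^+)\rightrightarrows\cP_2(\Omega)$ is continuous and has nonempty, compact, convex values. The functional $J^\circ$ is continuous on its graph.
\end{proposition}

We must show that the boundary term is continuous too. This will follow from a bound on the potential of the flux.

\begin{lemma}\label{lem:potential}
Assume \textup{(A$_0$)}. Let $\sup_t|\mu_t|\le R$ and $P\in\cR(\mu)$.
\begin{enumerate}
\item[(i)] We have $G\nu_P\le C$ on $\R$, where $C$ depends only on $T$, $C_0$ and $R$.
\item[(ii)] Suppose that $\sigma^2(t,x,\mu_t,u)\ge\beta>0$ for $(t,x,u)\in[t_0,T]\times[0,1]\times U$. Then every subset of $[t_0,T]$ of dimension at most $1/2$ is $\nu_P$-null.
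\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Lambda=C_0^2(2+R)^2$, so that $a_s\le\Lambda(1\vee X_s)^2$ and $|\bar b_s|\le\sqrt\Lambda\,(1\vee X_s)$. In case (i), set $t_0=0$, $e=0$ and $\omega\equiv0$. In case (ii), set $e=\sqrt{\beta/\Lambda}\in(0,1]$ and $\omega(y)=y/(y+e)$ for $y\ge0$. In both cases $0\le\omega\le1$, $\omega'\ge0$, and
\begin{equation}\label{eq:omega}
y\,\omega(y)+e^2\omega'(y)\ge e/2 .
\end{equation}
Indeed, for $e>0$ and $y=ez$, the left side equals $e(z^3+z^2+1)/(1+z)^2$. Define
\[
\alpha=\frac e{16},\qquad \psi(y)=\frac14\int_0^y\big(1+z+\omega(z)\big)\dd z,\qquad v(r,x)=r^{-\alpha}\exp\Big(-\psi\Big(\frac{x}{\sqrt{\Lambda r}}\Big)\Big).
\]

\textbf{Step 1: estimates on $v$.} Write $y=x/\sqrt{\Lambda r}$. For $\theta\in[e^2,1]$,
\[
-v_r+\tfrac12\theta\Lambda v_{xx}=\frac v{2r}\Big[2\alpha-y\psi'+\theta\big((\psi')^2-\psi''\big)\Big].
\]
Since $\psi'\le(2+y)/4$ and $\psi''=(1+\omega')/4$, we have
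\[
\theta\big((\psi')^2-\psi''\big)\le\frac y4+\frac{y^2}{16}-\frac{e^2\omega'}4,\qquad y\psi'=\frac y4+\frac{y^2}4+\frac{y\omega}4 .
\]
By \eqref{eq:omega}, the bracket is at most $2\alpha-e/8=0$. Also
\[
v_x(r,0)=-\frac{r^{-1/2-\alpha}}{4\sqrt\Lambda},\qquad |v_x(r,x)|\le Cr^{-1/2-\alpha}.
\]
For $x>1$ and $r\le T+1$ we have $r^{-1}\le\Lambda y^2$ and $x^2\le\Lambda(T+1)y^2$. Moreover $\omega'\le1/y$ and $\psi\ge y^2/8$. Hence $x^2(|v_r|+|v_x|+|v_{xx}|)\le C$ in this region.

\textbf{Step 2: It\^o's formula.} Fix $t\in(t_0,T]$ and $\delta\in(0,1)$, and consider $v(t+\delta-s,X_s)$ for $s\in[t_0,t]$. On $\{X_s\le1\}$ we have $a_s/\Lambda\in[e^2,1]$. By Step 1, the $\mathrm{d}s$-term in It\^o's formula is therefore always at most $C(1+(t-s)^{-1/2-\alpha})$. This is integrable, since $\alpha\le1/16$. The stochastic integral has mean zero, because $v_x$ is bounded for $r\ge\delta$. Thus
\[
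0\le\E^Pv(\delta,X_t)\le(t-t_0)^{-\alpha}+C-\frac1{4\sqrt\Lambda}\int_{t_0}^t(t+\delta-s)^{-1/2-\alpha}\,\nu_P(\mathrm{d}s).
\]
Letting $\delta\downarrow0$ gives
\begin{equation}\label{eq:gain}
\int_{[t_0,t)}(t-s)^{-1/2-\alpha}\,\nu_P(\mathrm{d}s)\le C(t-t_0)^{-\alpha}.
\end{equation}
In case (i) this is the claim for $t\le T$. For $t>T$ we have $G\nu_P(t)\le G\nu_P(T)$, as there is no atom at $T$.

In case (ii), fix $t_1>t_0$. By \eqref{eq:gain}, every interval $I\subset[t_1,T]$ satisfies $\nu_P(I)\le C(t_1-t_0)^{-\alpha}|I|^{1/2+\alpha}$. So $\nu_P$ vanishes on subsets of $[t_1,T]$ of dimension less than $1/2+\alpha$. Let $t_1\downarrow t_0$ to conclude.
\end{proof}

\begin{lemma}\label{lem:cont}
In both cases of Theorem~\ref{thm:exist}, $J$ is continuous on the graph of $\cR$.
\end{lemma}

\begin{proof}
Let $(\mu^n,P^n)\to(\mu,P)$ in the graph. Then $\E^{P^n}K_t\to\E^PK_t$ for all $t$, so $\nu_{P^n}\to\nu_P$ weakly. The function $\eta(t)=h(t,0,\mu_t)$ is bounded and Borel. By (A$_0$)(2),
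\[
\sup_t|h(t,0,\mu^n_t)-\eta(t)|\le C\,W_2(\mu^n,\mu)\longrightarrow0 .
\]
By Proposition~\ref{prop:known}, it remains to prove that $\nu_{P^n}(\eta)\to\nu_P(\eta)$.

In case (i), take continuous partitions of unity $(\chi_j)$ on $[0,T]$ with mesh tending to zero, and points $t_j\in\operatorname{supp}\chi_j$. By (A$_0$)(2) and the uniform continuity of $t\mapsto\mu_t$, the quasi-continuous functions $\sum_j\chi_j(t)h(t,0,\mu_{t_j})$ converge uniformly to $\eta$. So $\eta$ is quasi-continuous. Lemmas~\ref{lem:potential}(i) and~\ref{lem:cap} now give the convergence.

In case (ii), (A$_0$)(2) shows that $\eta$ is continuous at every point outside $D_h$. This set is $\nu_P$-null by Lemma~\ref{lem:potential}(ii), so the portmanteau theorem applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
By Proposition~\ref{prop:known}, Lemma~\ref{lem:cont} and Berge's theorem \cite[Theorem 17.31]{AB}, the correspondence
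\[
\Phi(\mu)=\{P\circ X^{-1}:\ P\text{ minimizes }J(\mu,\cdot)\text{ on }\cR(\mu)\}
\]
is upper hemicontinuous with nonempty compact values. Its values are convex because $J(\mu,\cdot)$ is affine.

Under $P\in\cR(\mu)$, the path $X$ is the Skorokhod reflection of $Z=X-K$. Hence $\|X\|_t\le2\|Z\|_t$ and $|X_t-X_s|\le2\sup_{r\in[s,t]}|Z_r-Z_s|$. The Burkholder--Davis--Gundy and Gronwall inequalities then give a constant $c$, independent of $\mu$ and $P$, with
\[
\E^P\|X\|_t^q\le c\Big(1+\int_0^t|\mu_s|^q\dd s\Big),\qquad \E^P|X_t-X_s|^q\le c\big(1+\sup_r|\mu_r|^q\big)|t-s|^{q/2}.
\]
Let $S$ be the set of laws $\mu$ on $\cC^+$ such that, for all $s,t$,
\[
\int\|x\|_t^q\,\mu(\mathrm{d}x)\le c\exp(ct),\qquad \int|x_t-x_s|^q\,\mu(\mathrm{d}x)\le c\big(1+c\exp(cT)\big)|t-s|^{q/2}.
\]
This set is nonempty, convex and weakly closed. Since $q>2$, it is tight by Kolmogorov's criterion, and $\|x\|_T^2$ is uniformly integrable over it. So $S$ is compact, and its weak and $W_2$ topologies agree. Jensen's inequality and the identity $c(1+\int_0^tc\exp(cs)\dd s)=c\exp(ct)$ give $\Phi(S)\subset S$. The Kakutani--Fan--Glicksberg theorem \cite[Corollary 17.55]{AB} yields a fixed point of $\Phi$, and hence a relaxed MFG solution.
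\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}

In the model \eqref{eq:model}, the set $\cR$ of control rules does not depend on $\mu$. By Proposition~\ref{prop:known}, the set of fluxes $\Fl=\{\nu_P:P\in\cR\}$ is convex and weakly compact. Moreover
\begin{equation}\label{eq:mean}
\E^PX_t=\langle\lambda\rangle+\nu_P([0,t]).
\end{equation}
We first give a criterion for non-existence, valid for any $U$ and $\lambda$ in \eqref{eq:model}. We then compute $\Fl$ and show that the criterion can be met.

\begin{lemma}\label{lem:criterion}
Let $\zeta$ be a bounded Borel function and put $v=\inf_{\nu\in\Fl}\nu(\zeta)$. Suppose that $\nu_n\to\bar\nu$ weakly in $\Fl$, that $\nu_n(\zeta)\to v$, and that $\bar\nu(\zeta)>v$. Then the model \eqref{eq:model} with
\[
h(t,x,m)=\zeta(t)+(T-t)\big(\langle m\rangle-\langle\lambda\rangle-\bar\nu([0,t])\big)
\]
has no relaxed MFG solution.
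\end{lemma}

\begin{proof}
Suppose that $\nu$ is the flux of a solution. The function $\Delta(t)=(\nu-\bar\nu)([0,t])$ is continuous, has bounded variation, and vanishes at $0$. By \eqref{eq:mean}, the player faces the boundary cost $\zeta+w$, where $w(t)=(T-t)\Delta(t)$. Optimality gives
\begin{equation}\label{eq:opt}
v+\nu(w)\le\nu(\zeta+w)\le\lim_n\nu_n(\zeta+w)=v+\bar\nu(w).
\end{equation}
Therefore
\[
0\ge(\nu-\bar\nu)(w)=\int_0^T(T-t)\Delta(t)\dd\Delta(t)=\frac12\int_0^T\Delta(t)^2\dd t,
\]
and so $\nu=\bar\nu$. Now \eqref{eq:opt} gives $\bar\nu(\zeta)\le v$, a contradiction.
\end{proof}

For the rest of this section, $U=[0,1]$ and $\lambda=\delta_0$. Put $\kappa=\sqrt{\pi/2}$, and let $\cN$ be the set of finite measures $\nu\ge0$ on $[0,T]$ with $G\nu\le\kappa$ on $\R$.

\begin{proposition}\label{prop:flux}
We have $\Fl=\cN$.
\end{proposition}

\begin{proof}
Let $\Psi(r,x)=\mathbb P(|B_r|\le x)$ for $r>0$ and $x\ge0$. This is also the probability that Brownian motion started at $x$ stays positive up to time $r$. It satisfies
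\[
\Psi_r=\tfrac12\Psi_{xx}\le0,\qquad \Psi_x(r,0)=\frac1{\kappa\sqrt r},\qquad \Psi(r,x)\le\frac x{\kappa\sqrt r}.
\]

\textbf{Step 1: $\Fl\subset\cN$.} Let $P\in\cR$, $t\le T$ and $\delta>0$. The $\mathrm{d}s$-term of $\Psi(t+\delta-s,X_s)$ is $\frac12(a_s-1)\Psi_{xx}\ge0$. Hence
\[
1\ge\E^P\Psi(\delta,X_t)\ge\kappa^{-1}\int_0^t(t+\delta-s)^{-1/2}\,\nu_P(\mathrm{d}s).
\]
Let $\delta\downarrow0$. As before, $G\nu_P(t)\le G\nu_P(T)$ for $t>T$.

\textbf{Step 2: a reduction.} Let $\nu\in\cN$; it has no atoms. Convolve $\nu$ with the uniform law on $[0,\delta]$, restrict to $[0,T]$, and multiply by $1-\delta$. The resulting measures have bounded densities and potentials at most $(1-\delta)\kappa$, and they converge weakly to $\nu$ as $\delta\downarrow0$. Since $\Fl$ is closed, we may assume that $\nu=k(t)\dd t$ with $k$ bounded, and that $G\nu\le(1-\delta)\kappa$.

\textbf{Step 3: construction of a control.} We use a time-dependent version of the classical approximation of sticky Brownian motion by a process that waits at $0$ and then jumps. For $\varepsilon>0$ define
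\[
\hat p(t)=1-\frac1\varepsilon\int_0^tk(s)\Psi(t-s,\varepsilon)\dd s,\qquad \ell(t)=\frac{k(t)}{\varepsilon\,\hat p(t)} .
\]
We have $\hat p\ge1-G\nu/\kappa\ge\delta$, so $\ell$ is bounded. Take a Brownian motion $B$ and an independent Poisson process with intensity $\ell(t)\dd t$. Define $Y$, with $Y_0=0$, as follows. At $0$, it waits for the next Poisson point and then jumps to $\varepsilon$. It then follows the increments of $B$ until it returns to $0$, and the cycle repeats. If $N$ counts the jumps, then
\[
Y_t=M_t+\varepsilon N_t,\qquad M_t=\int_0^t\one_{\{Y_{s-}>0\}}\dd B_s .
\]
Put $p(t)=\mathbb P(Y_t=0)$, so that $\E N_t=\int_0^t\ell(s)p(s)\dd s$. Decomposing $\{Y_t>0\}$ according to the last jump before $t$ gives
\[
p(t)=1-\int_0^t\ell(s)p(s)\Psi(t-s,\varepsilon)\dd s .
\]
The function $\hat p$ solves the same Volterra equation, whose kernel is bounded. Thus $p=\hat p$, and $\varepsilon\E N_t=\nu([0,t])$.

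Now let $K_t=\max_{s\le t}(-M_s)$ and $X=M+K$. This pair solves \eqref{eq:state} with the control $u_t=\one_{\{Y_{t-}>0\}}$. Since $Y\ge0$, we have $K\le\varepsilon N$. If $N_t\ge1$ and $s$ is the last jump time in $[0,t]$, then $Y_{s-}=0$, so $-M_s=\varepsilon(N_t-1)$. Hence $K\ge\varepsilon N-\varepsilon$. It follows that $|\E K_t-\nu([0,t])|\le\varepsilon$ for all $t$. Letting $\varepsilon\downarrow0$ shows that $\nu\in\Fl$.
\end{proof}

The next lemma is an instance of Fuglede's theory \cite{Fuglede}. We include the short proof.

\begin{lemma}\label{lem:fuglede}
Let $\eta$ be a bounded Borel function. If $\nu\mapsto\nu(\eta)$ is weakly continuous on $\cN$, then $\eta$ is quasi-continuous.
\end{lemma}

\begin{proof}
On a compact convex subset of a locally convex space, every continuous affine function is a uniform limit of continuous linear functionals plus constants \cite[Proposition 4.5]{Phelps}. Since $0\in\cN$, the constants may be dropped here. So there are $\varphi_n\in C[0,T]$ with $|\nu(\eta-\varphi_n)|\le4^{-n}$ for all $\nu\in\cN$.

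Let $A_n^\pm=\{\pm(\eta-\varphi_n)>2^{-n}\}$. If $E\subset A_n^\pm$ is compact, then $\kappa\gamma_E\in\cN$, where $\gamma_E$ is the equilibrium measure of Theorem~\ref{thm:facts}(b). Hence $2^{-n}\kappa\Capa(E)\le4^{-n}$. By Theorem~\ref{thm:facts}(a), $\Capa(A_n^\pm)\le2^{-n}/\kappa$. Thus the sets $\bigcup_{n\ge j}(A_n^+\cup A_n^-)$ lie in open sets whose capacities tend to zero as $j\to\infty$. Outside each of these open sets, $\varphi_n\to\eta$ uniformly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By Lemma~\ref{lem:fuglede}, there is a sign $\iota$ such that $I(\nu)=\iota\,\nu(\eta)$ fails to be lower semicontinuous at some $\nu_0\in\cN$. Let
\[
\bar I(\nu)=\inf\big\{\liminf_nI(\nu_n):\ \nu_n\in\cN,\ \nu_n\to\nu\big\}
\]
be its lower semicontinuous envelope, extended by $+\infty$ to signed measures outside $\cN$. It is convex, and $\bar I(\nu_0)<I(\nu_0)$. Choose $\varepsilon>0$ with
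\begin{equation}\label{eq:gap}
2\varepsilon\sup|\eta|<I(\nu_0)-\bar I(\nu_0).
\end{equation}
We look for a measure at which the gap persists and at which $\bar I$ has a supporting functional in $C[0,T]$. For $\phi\in C[0,T]$ put
\[
V(\phi)=\sup_{\nu\in\cN}\big(\nu(\phi)-I(\nu)\big)=\sup_{\nu\in\cN}\big(\nu(\phi)-\bar I(\nu)\big).
\]
This function is convex and Lipschitz. By the Fenchel--Moreau theorem, its conjugate is $\bar I$.

The function $W(\phi)=V(\phi)-\nu_0(\phi)+\varepsilon\|\phi\|_\infty$ is continuous and bounded below by $-I(\nu_0)$. By Ekeland's principle \cite{Ekeland}, there is $\phi$ that minimizes $W+\varepsilon\|\cdot-\phi\|_\infty$. The sum rule for subdifferentials then gives $\bar\nu\in\partial V(\phi)$ and signed measures $\rho_1,\rho_2$ of total variation at most $1$ with
\[
\bar\nu=\nu_0-\varepsilon\rho_1-\varepsilon\rho_2,\qquad \rho_1(\phi)=\|\phi\|_\infty .
\]
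In particular, $\bar\nu-\nu_0$ has total variation at most $2\varepsilon$, and $\bar\nu(\phi)\le\nu_0(\phi)$. The relation $\bar\nu\in\partial V(\phi)$ means that $\bar\nu\in\cN$ and
\begin{equation}\label{eq:support}
\bar I(\bar\nu)-\bar\nu(\phi)=-V(\phi).
\end{equation}
Since $-V(\phi)\le\bar I(\nu_0)-\nu_0(\phi)$, we get $\bar I(\bar\nu)\le\bar I(\nu_0)$. By \eqref{eq:gap},
\[
I(\bar\nu)\ge I(\nu_0)-2\varepsilon\sup|\eta|>\bar I(\nu_0)\ge\bar I(\bar\nu).
\]

As $\cN$ is metrizable, there are $\nu_n\to\bar\nu$ in $\cN$ with $I(\nu_n)\to\bar I(\bar\nu)$. Put $\zeta=\iota\eta-\phi$. By \eqref{eq:support} and Proposition~\ref{prop:flux},
\[
\nu_n(\zeta)\longrightarrow-V(\phi)=\inf_{\nu\in\Fl}\nu(\zeta)<\bar\nu(\zeta).
\]
Lemma~\ref{lem:criterion} proves the theorem, with $\varphi(t)=-\phi(t)-(T-t)\bar\nu([0,t])$.
\end{proof}

\begin{remark}
The set $O$ and the measures $\nu_n$ in the proof of Corollary~\ref{cor} give an explicit example. With $c=\kappa/(6\sqrt T)$ we have $c\nu_n\in\Fl$, and Lemma~\ref{lem:criterion} applies to $\zeta=1-\one_O$. So the game with $h=1-\one_O(t)+(T-t)(\langle m\rangle-ct)$ has no relaxed MFG solution.
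\end{remark}

\section{Proof of Theorem \ref{thm:approx}}\label{sec:approx}

The game has two groups of players. The first is rewarded for reflecting during a thin set of times. The second can impose a small minimal volatility on the first, and any positive minimum makes the reward unattainable.

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
\textbf{Step 1: a control that reflects only during a thin set.} By Theorem~\ref{thm:facts}(a) and Lemma~\ref{lem:subset}, there are $t_0\in(0,T)$ and a compact set $E\subset D\cap(t_0,T]$ with $\Capa(E)>0$ and $\dim E\le1/2$. By Proposition~\ref{prop:flux}, some rule of the model \eqref{eq:model} with $U=[0,1]$ and $\lambda=\delta_0$ has flux $\kappa\gamma_E$. By \eqref{eq:mean}, under this rule $X=0$ on $[0,t_0]$ and $\E X_T>0$.

Stop the state, and switch the control to $0$, at the first time $\tau$ when $X=1$. Call the new rule $P^E$. Its state stays in $[0,1]$, and its flux is carried by $E$. The mass of this flux is $\E X_{T\wedge\tau}$. It is positive: it is at least $\mathbb P(\tau\le T)$, and it equals $\E X_T$ if that probability is zero. Denote the mass by $3c$.

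\textbf{Step 2: the game.} Let $\delta=c/(4\sqrt T)$ and
\[
\chi(x)=1\wedge(2-x)^+,\quad \ell(x)=1\wedge(x-3)^+,\quad y(m)=2\int(x\wedge2)\,m(\mathrm{d}x)-2,\quad z(m)=2\int\ell\dd m .
\]
Take $U=[0,1]$, $\lambda=\frac12(\delta_0+\delta_3)$, $f=0$, and
\begin{align*}
b&=\one_{\{t<t_0\}}\,(1-\chi(x))\,u/t_0, & \sigma&=\one_{\{t\ge t_0\}}\,\chi(x)\max\big\{u,\ \delta\big(z(m)-\tfrac12\big)\big\},\\
h&=1-2\,\one_E(t), & g&=\ell(x)\big(c-y(m)\big).
\end{align*}
These functions are bounded and Lipschitz in $(x,m,u)$, so (A$_0$) holds. For fixed $(t,x,m)$ the range of $(b,\sigma^2)$ is a segment, so (C) holds. Property (i) is clear. Property (ii) holds because $\cR(\mu)$ is compact and $J(\mu,\cdot)$ is lower semicontinuous.

Under any control rule, a player who starts at $3$ moves to a point of $[3,4]$ by time $t_0$ and then stays there. A player who starts at $0$ stays at $0$ until $t_0$. She then remains in $[0,2]$, since the It\^o differential of $((X-2)^+)^3$ vanishes.

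\textbf{Step 3: there is no $\varepsilon$-solution for $\varepsilon=c/8$.} Suppose that $P$ is one, and let $\mu=P\circ X^{-1}$. By Step 2,
\[
y:=y(\mu_T)=\E^P[K_T\mid X_0=0],\qquad z:=\E^P[X_T-3\mid X_0=3]=z(\mu_t)\quad\text{for all }t\ge t_0 .
\]
Moreover $J(\mu,P)=\frac12(J_0+J_3)$, where
\[
J_0=\E^P\Big[\int_0^Th(t)\dd K_t\,\Big|\,X_0=0\Big],\qquad J_3=z(c-y).
\]
With $\mu$ fixed, the two conditional laws can be changed separately. So no deviation lowers $J_0$ or $J_3$ by more than $2\varepsilon=c/4$.

Suppose first that $z\le1/2$. Then $\sigma=u$ on $[t_0,T]\times[0,1]$, so a player starting at $0$ can use $P^E$, at cost $-3c$. Since $h\ge-1$, we get $-y\le J_0\le-3c+c/4$, and so $y\ge2c$. A player starting at $3$ who switches to $u\equiv1$ then saves $(1-z)(y-c)\ge c/2$. This is a contradiction.

Suppose now that $z>1/2$. Then $\sigma\ge\delta(z-\frac12)>0$ on $[t_0,T]\times[0,1]$. Lemma~\ref{lem:potential}(ii) gives $\nu_P(E)=0$, so $J_0=y$. A player starting at $0$ who uses $u\equiv0$ has volatility at most $\delta$. Her cost is at most
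\[
\E K_T=\E X_T\le(\E X_T^2)^{1/2}\le\delta\sqrt T=c/4 .
\]
Hence $y\le c/2$. A player starting at $3$ who switches to $u\equiv0$ then saves $z(c-y)>c/4$. This is again a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:elliptic}}\label{sec:elliptic}

We may assume that $d<1$. We construct a doubling measure of dimension at most $d$, realize a multiple of it as part of a uniformly elliptic flux, and apply Lemma~\ref{lem:criterion}. The symbol $\asymp$ denotes two-sided bounds with constants that depend only on $d$ and $T$.

\begin{lemma}\label{lem:doubling}
There are constants $A\ge1$, $\gamma>1/2$ and a nonzero, atomless, $1$-periodic Radon measure $\rho$ on $\R$, carried by a Borel set of dimension at most $d$, such that for all $t\in\R$ and $r,s\in(0,1]$,
\begin{equation}\label{eq:doubling}
A^{-1}\le\frac{\rho([t+r,t+2r])}{\rho([t,t+r])}\le A,\qquad \rho([t,t+2sr])\le As^\gamma\rho([t,t+r]).
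\end{equation}
\end{lemma}

\begin{proof}
Let $j\ge3$, $N=j^2$, and let $\delta>0$ be small. Give each of the digits $1,\dots,j+1$ the weight $(1-\delta)/(j+1)$, and divide $\delta$ equally among the other digits in $\{0,\dots,N-1\}$. These weights $p_i$ satisfy $p_0=p_{N-1}$ and $\max_ip_i=N^{-\gamma}$ with $\gamma>1/2$. Let $\rho$ be the periodic extension of the law of a number in $[0,1]$ whose base-$N$ digits are independent with law $(p_i)$.

By Eggleston's theorem \cite{Eggleston}, $\rho$ is carried by a set of dimension $-\sum_ip_i\log p_i/\log N$. As $\delta\downarrow0$ this tends to $\log(j+1)/(2\log j)$. So it is less than $d$ for suitable $j$ and $\delta$.

Because $p_0=p_{N-1}$, the masses of two adjacent $N$-adic intervals of equal length have a ratio of the form $p_i/p_{i'}$. Hence an interval of length at most $2$ has mass comparable to that of any $N$-adic interval of comparable length that it meets. This gives the first bound in \eqref{eq:doubling}. It also gives the second, since passing to an $N$-adic child multiplies the mass by at most $N^{-\gamma}$.
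\end{proof}

Put $F(t)=\rho([0,t])$ for $t\ge0$. We extend $F$ to a function that is increasing in $t$ and convex in $x$.

\begin{lemma}\label{lem:extension}
There is a continuous function $H$ on $[0,T]\times[0,1]$ with the following properties. It is $C^1$ in $t$ for $x>0$, and it is $C^1$ in $x$ with $H_x(t,\cdot)$ absolutely continuous. The derivatives $H_t,H_x,H_{xx}$ are bounded for $x\ge1/3$. Finally,
\[
H(t,0)=F(t),\qquad H_x(t,0)=0,\qquad H_t\asymp H_{xx}>0\quad\text{for all $t$ and all but countably many }x .
\]
\end{lemma}

\begin{proof}
Choose $\theta\in(0,1/2]$ with $A\theta^{2\gamma-1}\le1/4$. This is where $\gamma>1/2$ is used. For $n\ge0$ put
\[
x_n=\theta^n,\qquad F_n(t)=\int_1^2F(t+sx_n^2)\dd s,\qquad e_n=F_n-F,\qquad w_n(t)=\rho([t,t+x_n^2]).
\]
By \eqref{eq:doubling},
\[
w_n\le e_n\le Aw_n,\qquad w_{n+1}\asymp w_n,\qquad F_n'(t)=\frac{\rho([t+x_n^2,t+2x_n^2])}{x_n^2}\asymp\frac{w_n(t)}{x_n^2},
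\]
and $e_{n+1}\le A\theta^{2\gamma}w_n\le\theta e_n/4$.

Let $L(t,\cdot)$ be affine on each interval $[x_{n+1},x_n]$, with $L(t,x_n)=F_n(t)$ and $L(t,0)=F(t)$. Its slope on that interval is
\[
k_n=\frac{e_n-e_{n+1}}{(1-\theta)x_n}\in\Big[\frac{e_n}{x_n},\frac{2e_n}{x_n}\Big].
\]
Hence $k_{n+1}\le k_n/2$. In particular $k_n\to0$, and $k_n-k_{n+1}\asymp w_n/x_n$.

Define $H(t,x)=(1-\theta)^{-1}\int_\theta^1L(t,sx)\dd s$. Let $x\in(x_{n+1},x_n)$. The only node in $(\theta x,x)$ is $x_{n+1}$, so
\[
H_x=\frac{k_n-\theta^2k_{n+1}-(k_n-k_{n+1})\,x_{n+1}^2/x^2}{2(1-\theta)},\qquad H_{xx}=\frac{k_n-k_{n+1}}{1-\theta}\,\frac{x_{n+1}^2}{x^3}\asymp\frac{w_n}{x_n^2}.
\]
At the same point, $H_t$ is a convex combination of $F_n'$, $F_{n+1}'$ and $F_{n+2}'$, so $H_t\asymp w_n/x_n^2$ as well. The formula for $H_x$ is continuous across the nodes, is increasing in $x$, and tends to $0$ as $x\downarrow0$. The remaining assertions follow.
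\end{proof}

\begin{lemma}\label{lem:realize}
There are $0<u_0<u_1$, a law $\lambda$ with all moments, and a weak solution of \eqref{eq:state} in the model \eqref{eq:model} whose flux satisfies $\bar\nu\ge\varepsilon\rho$ on $[0,T]$ for some $\varepsilon>0$.
\end{lemma}

\begin{proof}
We prescribe the function $\E(X_t-x)^+$ and read off the volatility, as in Dupire's formula \cite{Dupire}. For $x\ge0$ let $\Gamma^0(t,x)=\E(|B_{1+t}|-x)^+$. Then $\Gamma^0_t=\frac12\Gamma^0_{xx}>0$ and $\Gamma^0_x(t,0)=-1$. Take a smooth function $\chi$ equal to $1$ on $[0,1/3]$ and to $0$ on $[2/3,\infty)$, and put
\[
\Gamma=\Gamma^0+\varepsilon\chi H,\qquad p=\Gamma_{xx},\qquad a=2\Gamma_t/\Gamma_{xx}.
\]
For small $\varepsilon$ we have $p>0$ and $u_0^2\le a\le u_1^2$, with constants $0<u_0<u_1$. For $x\le1/3$ this follows from Lemma~\ref{lem:extension}. On $[1/3,2/3]$ it holds because $\Gamma^0_{xx}$ is bounded below and the derivatives of $\chi H$ are bounded. For $x\ge2/3$ we have $a=1$. At the countably many exceptional values of $x$, set $a=1$.

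Since $\Gamma_x(t,0)=-1$ and $\Gamma=\Gamma^0$ for large $x$, each $p(t,\cdot)$ is a probability density on $\R_+$ with a Gaussian tail, and
\[
\Gamma(t,x)=\int_0^\infty(y-x)^+p(t,y)\dd y .
\]
Let $m_t(\mathrm{d}y)=\frac12p(t,|y|)\dd y$ on $\R$. An even function $\phi\in C_c^\infty(\R)$ satisfies $\phi(y)=\phi(0)+\int_0^\infty(|y|-x)^+\phi''(x)\dd x$. Therefore
\[
m_t(\phi)-m_0(\phi)=\int_0^\infty\phi''(x)\big(\Gamma(t,x)-\Gamma(0,x)\big)\dd x=\frac12\int_0^t\!\!\int_\R a(s,|y|)\,\phi''(y)\,m_s(\mathrm{d}y)\dd s .
\]
For odd $\phi$, the first and last expressions both vanish. So $(m_t)$ is a weakly continuous solution of the Fokker--Planck equation. By Theorem~\ref{thm:super}, there is a weak solution of $\mathrm{d}Y_t=\sqrt{a(t,|Y_t|)}\dd W_t$ with $Y_t\sim m_t$ for all $t$.

By Tanaka's formula, $X=|Y|$ solves \eqref{eq:state} with $\lambda=p(0,x)\dd x$ and $u_t=\sqrt{a(t,X_t)}\in[u_0,u_1]$, where $K$ is the local time of $Y$ at $0$. Finally,
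\[
\E K_t=\E X_t-\E X_0=\Gamma^0(t,0)-\Gamma^0(0,0)+\varepsilon F(t).
\]
Since $\Gamma^0(\cdot,0)$ is increasing, $\bar\nu\ge\varepsilon\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:elliptic}]
Let $(X,K,u,B)$ be the solution given by Lemma~\ref{lem:realize}. By Lemma~\ref{lem:doubling} and inner regularity, there is a compact set $D\subset[0,T]$ with $\dim D\le d$ and $\rho(D)>0$. Then $\bar\nu(D)>0$, although $D$ is Lebesgue-null.

Approximate $u$ in $L^2(\mathrm{d}t\otimes\mathrm{d}\mathbb P)$ by adapted $[u_0,u_1]$-valued step processes $u^n$ with deterministic grids. Let $(X^n,K^n)$ be the Skorokhod reflection of $X_0+\int_0^\cdot u^n_s\dd B_s$, and let $\nu_n\in\Fl$ be its flux. The Skorokhod map is Lipschitz, so Doob's inequality gives $\E\|K^n-K\|_T\to0$. Hence $\nu_n\to\bar\nu$ weakly.

On each grid interval, conditionally on the past, $X^n$ is a reflected Brownian motion with constant volatility. Its expected local time is absolutely continuous in time, so $\nu_n(D)=0$. Lemma~\ref{lem:criterion} now applies with $\zeta=\one_D$ and $v=0$. It proves the theorem, with $\varphi(t)=-(T-t)(\langle\lambda\rangle+\bar\nu([0,t]))$.
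\end{proof}

\appendix
\section{Appendix}

Parts (a) and (b) of the next theorem can be found in \cite[Chapter II]{Landkof}, and part (c) in \cite[Chapters 5 and 6]{AH}.

\begin{theorem}\label{thm:facts}
\begin{enumerate}
\item[(a)] Capacity is monotone and countably subadditive, and it vanishes on points. The capacity of a Borel set is the supremum of the capacities of its compact subsets.
\item[(b)] Every compact set $E$ carries a measure $\gamma_E\ge0$ of mass $\Capa(E)$ such that $\int|t-s|^{-1/2}\gamma_E(\mathrm{d}s)\le1$ for all $t\in\R$.
\item[(c)] Every element of $H^{1/4}(\R)$ has a Borel representative that is quasi-continuous on $[0,T]$.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:cap}
Let $\nu_n\to\nu$ weakly, where all these measures on $[0,T]$ are nonnegative and have one-sided potentials bounded on $\R$ by a constant $c$. Then $\nu_n(\eta)\to\nu(\eta)$ for every bounded, Borel, quasi-continuous $\eta$.
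\end{lemma}

\begin{proof}
A measure $\nu$ with $G\nu\le c$ has no atoms. So for compact $E$,
\[
\int_E\int_E|t-s|^{-1/2}\,\nu(\mathrm{d}s)\,\nu(\mathrm{d}t)\le2\int_EG\nu\dd\nu\le2c\,\nu(E).
\]
By the definition of capacity, $\nu(E)\le2c\Capa(E)$. The same bound follows for open sets, and it holds for each $\nu_n$ too.

Let $O$ be an open set with $\Capa(O)<\varepsilon$ such that the restriction of $\eta$ to $[0,T]\setminus O$ is continuous. Extend this restriction to $\phi\in C[0,T]$ with $|\phi|\le\sup|\eta|$. Then $|\nu_n(\eta-\phi)|$ and $|\nu(\eta-\phi)|$ are at most $4c\varepsilon\sup|\eta|$, while $\nu_n(\phi)\to\nu(\phi)$. Let $\varepsilon\downarrow0$.
\end{proof}

\begin{lemma}\label{lem:subset}
Every compact set $E_0\subset\R$ of positive capacity contains a compact set $E$ of positive capacity with $\dim E\le1/2$.
\end{lemma}

\begin{proof}
We may assume that $\dim E_0>1/2$. Let $\phi(r)=r^{1/2}(\log(1/r))^{-2}$ for small $r$. The Hausdorff measure $\mathcal H^\phi(E_0)$ is then infinite. For a doubling gauge such as $\phi$, a compact set of infinite measure contains a compact set $E$ with $0<\mathcal H^\phi(E)<\infty$; see \cite[Section II]{Carleson} or \cite{Howroyd}. Finiteness gives $\dim E\le1/2$. By positivity and Frostman's lemma \cite[Section II]{Carleson}, $E$ carries a nonzero measure that gives each short interval $I$ mass at most $\phi(|I|)$. This measure has finite energy, because $\sum_n2^{n/2}\phi(2^{-n})<\infty$.
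\end{proof}

\begin{theorem}[Superposition principle; {\cite[Theorem 2.6]{Figalli}, \cite[Theorem 2.5]{Trevisan}}]\label{thm:super}
Let $a\ge0$ be a bounded Borel function on $[0,T]\times\R$. Let $(m_t)$ be a weakly continuous family of probability measures on $\R$ such that
\[
m_t(\phi)-m_0(\phi)=\frac12\int_0^tm_s\big(a(s,\cdot)\phi''\big)\dd s\qquad\text{for all }\phi\in C_c^\infty(\R),\ t\le T .
\]
Then the equation $\mathrm{d}Y_t=\sqrt{a(t,Y_t)}\dd W_t$ has a weak solution with $Y_t\sim m_t$ for every $t\le T$.
\end{theorem}

\end{document}
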